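\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\gf}{\nabla\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Cost of Decentralized Learning without Dual Variables:\\
Squared-Logarithmic Lower Bounds for\\ Memoryless and Positive Gossip Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized methods such as the Edge-Consensus Learning (ECL) keep dual variables because Gossip-based algorithms are believed to be slow on heterogeneous data.
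The existing lower bounds that support this belief concern particular step sizes or time-invariant updates.
We prove lower bounds that hold even when the schedule is chosen with full knowledge of the problem.
We consider smooth convex local losses with a strongly convex average, exact gradients, high accuracy $\eps$, and linear updates through a fixed gossip matrix with coefficients common to all nodes.
Let $\kappa$ be the condition number, $1/\chi$ the spectral gap, and $\zeta\ge1$ the normalized heterogeneity.
For \emph{positive} algorithms, which apply only nonnegative polynomial filters to past gradients, the worst-case optimal number of rounds is $\Theta(\sqrt{\kappa\chi}\log(1/\eps)\log(\zeta/\eps))$.
The lower bound also holds for \emph{memoryless} algorithms, which alternate nonexpansive mixing with at most $(\zeta/\eps)^{1/10}$ gradient steps of any sign and length.
In particular, the best worst-case error of decentralized gradient descent after $R$ iterations, over all real step-size sequences, is $\exp(-\Theta(\sqrt R))$.
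Finally, we show that a nonlinear compression operator restores linear convergence without dual variables, at a rate that is independent of $\zeta$ and depends logarithmically on the number of nodes and the dimension.
\end{abstract}

\section{Introduction}
Decentralized learning trains one model on data that stay at the nodes of a network.
Its simplest method is the Gossip-based algorithm \cite{nedic,lian}, in which a node takes gradient steps on its own loss and averages its model with its neighbors.
When the data are heterogeneous, the local gradients do not vanish at the common solution, so every gradient step pulls the models apart.

Primal-dual methods, including the ECL \cite{niwa}, store additional variables that cancel this pull.
These variables are as large as the model, and Takezawa, Niwa and Yamada \cite{cecl} proposed to compress their exchange.
That work, like much of the literature on bias correction, starts from the premise that the cheaper Gossip-based algorithms cannot cope with heterogeneity.

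However, the premise is less settled than it appears.
A constant step size gives only a polynomial rate \cite{koloskova}, but merely setting most step sizes to zero reaches accuracy $\eps$ in $O(\log^2(1/\eps))$ rounds \cite{berahas}.
In other problems, long steps accelerate gradient descent \cite{silver} and negative steps make a divergent method converge \cite{shugart}.
It is therefore natural to ask whether a better schedule, perhaps with momentum, local steps and accelerated gossip, attains the $O(\log(1/\eps))$ rounds of primal-dual methods.

In this work, we show that it cannot, for two broad classes of linear updates with exact gradients and a fixed gossip matrix.
A bias correction stores information and later subtracts it.
Memoryless algorithms may subtract but store only the model.
Positive algorithms may store anything but never apply a negative filter to a gradient.
For smooth convex losses with a strongly convex average and for small $\eps$, both classes need
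\[
\Omega\Big(\sqrt{\kappa\chi}\,\log\frac1\eps\,\log\frac\zeta\eps\Big)
\]
rounds in the worst case, where memoryless algorithms are allowed up to $(\zeta/\eps)^{1/10}$ gradient steps.
This is the number of iterations of centralized accelerated gradient descent times the cost of one high-precision averaging.
The bound is tight in all four parameters for positive algorithms, and tight for each fixed $\kappa$ for memoryless algorithms.
To our knowledge, it is the first proof that the second logarithm is necessary.
We also show that linearity matters: reducing the quantized gradients modulo an integer removes the dependence on $\zeta$ with no dual variable.

\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean or spectral norm, $x_+=\max(x,0)$, and $\bJ=\mathbf 1\mathbf 1^\top/N$.
The constants $c>0$ and $C_0$, and those hidden in $O$, $\Omega$ and $\Theta$, are universal unless we say otherwise.

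\section{Related Work}
This section fixes the problem and reviews what is known with and without dual variables.

\subsection{Decentralized Learning}
Node $i\in\{1,\dots,N\}$ holds a loss $f_i:\mathbb R^d\to\mathbb R$, and the nodes seek
\[
w^\star=\operatorname*{argmin}_w F(w),\qquad F(w)\coloneqq\frac1N\sum_{i=1}^N f_i(w).
\]
We stack the local models $w_i$ as the rows of $\bw\in\mathbb R^{N\times d}$, and the gradients $\nabla f_i(w_i)$ as the rows of $\gf(\bw)$.
In one \emph{round}, the nodes multiply any number of such arrays by a gossip matrix $\bW$, whose nonzero off-diagonal entries are the edges of the network.

\subsection{Gossip-based Algorithm}
With exact gradients, the D-PSGD \cite{lian} is decentralized gradient descent \cite{nedic}:
\begin{equation}\label{eq:dgd}
\bw^{(t+1)}=\bW\bw^{(t)}-\eta_t\gf(\bw^{(t)}).
\end{equation}
A constant step size leaves a bias \cite{yuan}.
Polynomial lower bounds are known for constant step sizes \cite{koloskova} and, for convex losses, for polynomially decaying ones \cite{jakovetic}.
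Sundararajan, Van Scoy and Lessard \cite{canonical} showed that one state per node is insufficient for time-invariant linear methods.

On the positive side, repeated gossip between gradient steps gives $O(\log^2(1/\eps))$ rounds \cite{berahas}, and this idea can be combined with acceleration \cite{jakovetic,li,rogozin}.
In particular, Li et al.\ \cite{li} obtain $O(\sqrt{\kappa\chi}\log^2(1/\eps))$ rounds.
Recent work refines the upper bounds for the D-PSGD \cite{tks} and chooses the gossip schedule by minimizing an error bound \cite{ren}.
None of these results rules out linear convergence under another schedule.

\subsection{Edge-Consensus Learning and Other Bias Corrections}
The ECL \cite{niwa} applies operator splitting to the dual problem and keeps dual variables on the edges.
The C-ECL \cite{cecl} sparsifies their updates.\footnote{We do not use the rate stated in \cite[Theorem 1]{cecl}. On a ring with $L=\mu$, $\alpha=\mu/2$ and $\theta=\tau=1$, in the notation of that paper, it would give the exact solution after one exchange. Lemma 2 there overlooks the kernel of the matrix $\mathbf A$.}
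The closely related decentralized ADMM converges linearly \cite{shi}, as does gradient tracking \cite{diging}.
For strongly convex local losses, the optimal complexity is $\Theta(\sqrt{\kappa\chi}\log(1/\eps))$ as $\eps\to0$ \cite{scaman,kovalev}.
If only $F$ is strongly convex, an additional factor $\log\kappa$ suffices \cite{mudag}.
Hence our lower bounds separate both of our classes from bias-corrected methods.

\section{Proposed Framework}

\subsection{Algorithms without Dual Variables}
We first give a general form of linear updates and then two restrictions of it.

\begin{definition}[Linear Gossip Algorithm]
A linear gossip algorithm with $T$ steps and $R$ rounds consists of integers $0=r_0\le\dots\le r_T=R$ and real polynomials $Q_{t,s}$ of degree at most $r_t-r_s$. Its iterates are
\begin{equation}\label{eq:linear}
\bw^{(t)}=-\sum_{s=0}^{t-1}Q_{t,s}(\bW)\,\gf(\bw^{(s)}),\qquad 0\le t\le T.
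\end{equation}
Its error is $(\frac1N\sum_i\|w_i^{(T)}-w^\star\|^2)^{1/2}$. It succeeds if the error is at most $\eps$.
\end{definition}

\begin{definition}[Memoryless Algorithm]
A memoryless algorithm starts at $\bw^{(0)}=0$ and iterates
\begin{equation}\label{eq:memoryless}
\bw^{(t+1)}=q_t(\bW)\big(\bw^{(t)}-\eta_t\gf(\bw^{(t)})\big),
\end{equation}
where $\eta_t\in\mathbb R$ and $q_t$ is a real polynomial with $q_t(1)=1$ and $|q_t|\le1$ on $[0,1]$.
This is Eq.~\eqref{eq:linear} with $Q_{t,s}=\eta_sq_s\cdots q_{t-1}$ and $r_t=\sum_{s<t}\deg q_s$.
\end{definition}

\begin{definition}[Positive Algorithm]
A linear gossip algorithm is positive if every $Q_{t,s}$ is nonnegative on $[0,1]$.
It is plain positive if all coefficients of every $Q_{t,s}$ are nonnegative.
\end{definition}

\begin{example}
Eq.~\eqref{eq:memoryless} covers local steps ($q_t=1$), repeated gossip and Chebyshev gossip.
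With nonnegative step sizes and momentum parameters, the D-PSGD and its heavy-ball variants are plain positive, whether or not the momentum buffer is gossiped.
They remain so with local steps, delayed gradients or gradient accumulation.
Gradient tracking \cite{diging} is not positive, because it has $Q_{2,0}(\omega)=\eta(2\omega-1)$.
\end{example}

\subsection{Compression Operators}\label{sec:compression}
We consider one linear and one nonlinear form of compression.

\textbf{Random sparsification:}
In round $r$, each coordinate is selected with probability $\tau$, with the same mask at all nodes.
Let $\bW_r$ apply $\bW$ to the selected coordinates and leave the others unchanged.
A \emph{sparsified} plain positive algorithm is Eq.~\eqref{eq:linear} with $Q_{t,s}(\bW)$ replaced by a nonnegative combination of products $\prod_{r\in S}\bW_r$, where $S\subseteq\{r_s+1,\dots,r_t\}$.

\textbf{Modulo compression:}
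Near $w^\star$ the local gradients are large but their sum is small, so the sum can be recovered from low-order digits.
Let $\lambda=1-1/(4\sqrt\kappa)$ and $M=\lceil4N\sqrt d\,\kappa^{3/2}\rceil$.
Let $p$ be a polynomial with $\|p(\bW)-\bJ\|\le1/(3N^{3/2}M)$.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1} (Gossip with modulo compression, at node $i$). Set $x_0=v_0=0$. For $t=0,1,\dots$:
\begin{enumerate}
\item Set $\Delta_t=\lambda^t/\sqrt d$ and round $\nabla f_i(v_t)/\Delta_t$ to a nearest vector $n_i\in\mathbb Z^d$.
\item Apply $p(\bW)$ to the residues $n_i\bmod M\in\{0,\dots,M-1\}^d$.
\item Multiply the result by $N$, round it, and reduce it modulo $M$ into $(-M/2,M/2]^d$. Multiply this vector by $\Delta_t/N$ to obtain $g_t$.
\item Set $x_{t+1}=v_t-g_t/\kappa$ and $v_{t+1}=x_{t+1}+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(x_{t+1}-x_t)$.
\end{enumerate}
\end{minipage}}
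\end{center}
Decoding a sum from additive hashes of its terms goes back to K\"orner and Marton \cite{korner}.
Lu and De Sa \cite{moniqua} use modulo arithmetic to transmit models that are close to each other.
Here it is applied to gradients that are far from each other.

\section{Convergence Analysis}
This section states the results. Secs.~\ref{sec:prelim}--\ref{sec:upper} contain the proofs.

\subsection{Assumptions}
We scale the problem so that the strong convexity constant and the bound on the initial distance are $1$.

\begin{assumption}\label{as:network}
$\bW$ is symmetric with nonnegative entries, $\bW\mathbf 1=\mathbf 1$, and $\|\bW-\bJ\|\le1-1/\chi$.
\end{assumption}
\begin{assumption}\label{as:loss}
Each $f_i$ is convex and $\kappa$-smooth, and $F$ is $1$-strongly convex. Moreover, $\|w^\star\|\le1$ and $\|\nabla f_i(w^\star)\|\le\zeta$ for all $i$.
\end{assumption}
\begin{assumption}\label{as:local}
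Each $f_i$ is $1$-strongly convex.
\end{assumption}
\begin{assumption}\label{as:regime}
$\kappa\ge1024$, $\chi\ge2$, $\zeta\ge1$ and $0<\eps\le(\kappa\chi)^{-C_0}$, where $C_0$ is a sufficiently large constant.
\end{assumption}

We abbreviate
\[
\ell\coloneqq\log(1/\eps)\,\log(\zeta/\eps).
\]

\subsection{Convergence Rates}
\begin{theorem}\label{th:memoryless}
Under Assumption \ref{as:regime}, there are a gossip matrix and losses satisfying Assumptions \ref{as:network}--\ref{as:local} on which every successful memoryless algorithm with $T\le(\zeta/\eps)^{1/10}$ steps has $R\ge c\sqrt{\kappa\chi}\,\ell$.
The same statement holds for Eq.~\eqref{eq:dgd} with $\bw^{(0)}=0$, $R=T$ and arbitrary real step sizes.
\end{theorem}

\begin{theorem}\label{th:positive}
Under Assumption \ref{as:regime}, there are a gossip matrix and losses satisfying Assumptions \ref{as:network} and \ref{as:loss} on which every successful positive algorithm, with any number of steps, has $R\ge c\sqrt{\kappa\chi}\,\ell$.
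\end{theorem}

In both theorems the instance is fixed before the algorithm.
They therefore cover random schedules, global line searches, and coefficients optimized offline for the given losses.
The next result follows the repeated-gossip approach of \cite{jakovetic,berahas,li,rogozin}.
We include it to check that the bounds are attained inside our classes.

\begin{theorem}\label{th:upper}
Under Assumption \ref{as:regime}, there are algorithms, depending only on $\kappa,\chi,\zeta,\eps$, that succeed whenever Assumptions \ref{as:network} and \ref{as:loss} hold:
\begin{enumerate}
\item[(a)] a positive one with $R=O(\sqrt{\kappa\chi}\,\ell)$ and a plain positive one with $R=O(\sqrt\kappa\,\chi\ell)$;
\item[(b)] a memoryless one with $R=O(\kappa\sqrt\chi\,\ell)$ and $T=O(\kappa\log(1/\eps))$;
\item[(c)] one of the form of Eq.~\eqref{eq:dgd} with $R=O(\kappa\chi\ell)$.
\end{enumerate}
\end{theorem}

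Thus the optimal round complexity of positive algorithms is $\Theta(\sqrt{\kappa\chi}\,\ell)$.
For the D-PSGD itself we obtain the following.

\begin{corollary}\label{co:dgd}
Fix $\kappa\ge1024$, $\chi\ge2$ and $\zeta\ge1$.
Let $E(R)$ be the infimum, over $\eta_0,\dots,\eta_{R-1}\in\mathbb R$, of the worst error of Eq.~\eqref{eq:dgd} from $\bw^{(0)}=0$ over all instances satisfying Assumptions \ref{as:network}--\ref{as:local}.
Then $E(R)=\exp(-\Theta(\sqrt R))$ as $R\to\infty$, with constants depending on $\kappa,\chi,\zeta$.
\end{corollary}

For plain positive algorithms, the barrier is already present on small fixed networks.
Call $u\in\mathbb C^N$ a \emph{phase vector} if $|u(i)|=1$ for all $i$ and $u(\iota(i))=-u(i)$ for some permutation $\iota$ of the nodes.

\begin{corollary}\label{co:ring}
Suppose that Assumptions \ref{as:network} and \ref{as:regime} hold and that $\bW u=\omega u$ for a phase vector $u$ and some $\omega\in(0,1)$.
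Then there are losses satisfying Assumption \ref{as:loss} on which every successful plain positive algorithm has
\[
R\ge R_0\coloneqq\frac{c\sqrt\kappa\,\ell}{\log(1/\omega)}.
\]
If $u$ is real, a sparsified plain positive algorithm with $R$ rounds succeeds on these losses with probability at most $\tau R/R_0$.
\end{corollary}

For example, consider a ring with an even number $N\ge6$ of nodes and all weights equal to $1/3$.
The first Fourier mode is a phase vector with $\omega=(1+2\cos(2\pi/N))/3$, and we may take $\chi=1/(1-\omega)$.
The optimal complexity of plain positive algorithms on this ring is then $\Theta(N^2\sqrt\kappa\,\ell)$.
The eight-node ring used in \cite{cecl} also has the real phase eigenvector $(1,1,-1,-1,1,1,-1,-1)$ with $\omega=1/3$.
There, sparsified algorithms need $\Omega(\sqrt\kappa\,\ell/\tau)$ rounds to succeed with constant probability.
Nonlinear compression behaves differently.

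\begin{theorem}\label{th:mod}
Suppose that Assumptions \ref{as:network}, \ref{as:loss} and \ref{as:regime} hold.
In Algorithm 1, all nodes have the same state $(x_t,v_t)$ after every iteration.
For a suitable $p$, they reach $\|v_t-w^\star\|\le\eps$ in $O(\sqrt{\kappa\chi}\log(Nd\kappa)\log(1/\eps))$ rounds, regardless of $\zeta$.
\end{theorem}

\subsection{Idea and Scope of the Lower Bounds}
We start from a function whose coordinates must be discovered one after another.
Such chains are due to Nesterov \cite{nesterov}, and we use links with a dead zone as in Woodworth and Srebro \cite{woodworth}.
Earlier distributed lower bounds split the chain between distant nodes \cite{arjevani,scaman}.
That argument applies to primal-dual methods too, so it cannot produce a second logarithm.

Instead, we give the whole chain to every node and hide it in a tiny ball around $w^\star$.
To pass a dead zone, the algorithm must make substantial use of fresh gradients.
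Heterogeneity then throws the models out of the ball, and returning takes $\Omega(\sqrt\chi\log(\zeta/\eps))$ rounds.
For memoryless algorithms, the difficulty is that negative steps might cancel this displacement.
We show that a quick return forces $\prod_t(1-\eta_th)\approx1$ on an interval of curvatures $h$.
A polynomial with only real roots can be this flat only if every $\eta_t$ is tiny.

The hard network in Theorems \ref{th:memoryless} and \ref{th:positive} is a ring with a weak all-to-all coupling and $\Theta(\sqrt\chi\log(\zeta/\eps))$ nodes.
Some growth with $1/\eps$ is needed in Theorem \ref{th:positive}, because on a fixed known network a nonnegative polynomial in $\bW$ averages exactly.
The local losses in Theorem \ref{th:positive} and Corollary \ref{co:ring} are convex, and only their average is strongly convex on the whole space.
We do not cover node-dependent coefficients, a choice among different gossip matrices, or data-dependent compression operators.

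\section{Conclusion}
We proved that, for smooth convex losses with a strongly convex average and at high accuracy, positive algorithms pay for one precise averaging per iteration of an optimal centralized method in the worst case.
Memoryless algorithms pay at least as much unless they take polynomially many steps in $\zeta/\eps$.
This supports the use of dual variables in methods such as the ECL, and it shows that their advantage over positive algorithms in worst-case rounds is logarithmic in the accuracy.
Modulo compression offers another route to linear convergence.
For memoryless algorithms our bounds differ by a factor $\sqrt\kappa$, and we leave this gap open.

\appendix

\section{Preliminary}\label{sec:prelim}
This section collects three facts that rest on classical arguments.
Let $\mathsf T_j$ be the $j$-th Chebyshev polynomial.
The $n$ \emph{Chebyshev nodes} of $[-1,1]$ are $\xi_j=\cos\frac{(2j-1)\pi}{2n}$ for $1\le j\le n$, and those of another interval are their affine images.

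\begin{lemma}\label{le:nodes}
If $p$ is a real polynomial of degree less than $n$ and $x\in\mathbb R$, then
\[
|p(x)|\le\sqrt2\,\max_{j<n}|\mathsf T_j(x)|\,\Big(\sum_{j=1}^np(\xi_j)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Write $p=\sum_{j<n}a_j\mathsf T_j$.
Discrete orthogonality gives $\sum_jp(\xi_j)^2=na_0^2+\frac n2\sum_{j\ge1}a_j^2$.
Apply the Cauchy--Schwarz inequality.
\end{proof}

In the following, $\|\cdot\|_\infty$ is the supremum norm on $[8,10]$.
Markov's inequality states that $\|P'\|_\infty\le T^2\|P\|_\infty$ for every polynomial $P$ of degree at most $T$.

\begin{lemma}\label{le:roots}
Let $P(h)=\prod_{t=1}^T(1-\eta_th)$ with real $\eta_t$.
\begin{enumerate}
\item[(a)] The polynomial $S(h)=\eta_1\prod_{t=2}^T(1-\eta_th)$ satisfies $\|S\|_\infty\le T^2\|P\|_\infty$.
\item[(b)] If $\|P-1\|_\infty\le\delta(1+\|P\|_\infty)$ with $\delta\le10^{-4}$, then $|\eta_t|\le8\sqrt\delta$ for all $t$.
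\end{enumerate}
\end{lemma}
\begin{proof}
(a) We may assume $\eta_1\ne0$, so that $P=(1/\eta_1-h)S$.
Let $h_0$ be the point of $[8,10]$ closest to $1/\eta_1$.
Then $\tilde P=(h_0-h)S$ satisfies $|\tilde P|\le|P|$ on $[8,10]$ and vanishes at $h_0$.
The mean value theorem and Markov's inequality give $\|S\|_\infty\le\|\tilde P'\|_\infty\le T^2\|P\|_\infty$.

(b) We have $\|P\|_\infty\le(1+\delta)/(1-\delta)\le2$.
Hence $\|P-1\|_\infty\le3\delta$ and $\|\log P\|_\infty\le4\delta$.
For some $h\in(8,10)$,
\[
\sum_t\frac{\eta_t^2}{(1-\eta_th)^2}=-(\log P)''(h)=2\log P(9)-\log P(8)-\log P(10)\le16\delta.
\]
Thus $|\eta_t|\le4\sqrt\delta(1+10|\eta_t|)$, and the claim follows from $40\sqrt\delta\le1/2$.
\end{proof}

\begin{lemma}\label{le:agd}
Suppose that Assumption \ref{as:loss} holds, and put $\nu=\kappa^{-1/2}$.
Run Step 4 of Algorithm 1 from $x_0=v_0=0$ with any $g_t$ such that $\|g_t-\nabla F(v_t)\|\le\kappa e_t$.
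Define $b_0=1$ and $b_{t+1}=(1-\nu/2)b_t+e_t$.
Then $\|v_t-w^\star\|\le\sqrt{2\kappa}\,b_t$.
\end{lemma}
\begin{proof}
We use Nesterov's potential \cite{nesterov}.
Translate so that $w^\star=0$ and $F(0)=0$.
Put $u_t=v_t+(v_t-x_t)/\nu$ and $V_t=F(x_t)+\frac12\|u_t\|^2$.
Then $u_{t+1}=x_t+(x_{t+1}-x_t)/\nu=a-\nu g_t$, where $a=(1-\nu)u_t+\nu v_t$.

Suppose first that $g_t=\nabla F(v_t)$. Smoothness and strong convexity give
\[
F(x_{t+1})\le(1-\nu)F(x_t)+\nu\langle g_t,a\rangle-\frac\nu2\|v_t\|^2-\frac{\nu^2}2\|g_t\|^2.
\]
Adding $\frac12\|a-\nu g_t\|^2$ and using convexity of $\|\cdot\|^2$, we obtain $V_{t+1}\le(1-\nu)V_t$.

An inexact gradient moves $x_{t+1}$ by at most $e_t$ and $u_{t+1}$ by at most $\sqrt\kappa e_t$.
The function $\sqrt F$ is $\sqrt{\kappa/2}$-Lipschitz, because $\|\nabla F\|^2\le2\kappa F$.
Therefore $\sqrt{V_{t+1}}\le(1-\nu/2)\sqrt{V_t}+\sqrt\kappa e_t$.
Finally, $V_0\le\kappa$, and $\|v_t\|\le\sqrt{2V_t}$ since $v_t$ is a convex combination of $x_t$ and $u_t$.
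\end{proof}

\section{Construction of the Hard Instances}\label{sec:construction}
Assumption \ref{as:regime} holds from now on, and $Z\coloneqq\zeta/\eps$.
We write $a\lesssim b$ if $a\le(\kappa\chi\log Z)^Cb$ for a universal $C$ that does not depend on $C_0$.
We use finitely many such estimates, and $Z\ge(\kappa\chi)^{C_0}$.
We can therefore fix $C_0$ so large that each quantity shown to be $\lesssim Z^{-0.05}$ is at most $10^{-4}$.
All gradients below are Lipschitz, and Hessian bounds are meant almost everywhere.

\subsection{Network}
A \emph{phase family} of $\bW$ is a finite list $(u_a,\omega_a)_{a\in\mathcal A}$ with $\bW u_a=\omega_au_a$ and $\omega_a\in(0,1)$, in which the $u_a$ are phase vectors for one common permutation $\iota$.
Repetitions are allowed.

Let $k=\lfloor\sqrt\chi\log Z/40\rfloor$, $n=k+1$ and $N=4n$.
Let $\bW_0$ be the matrix of the $N$-node ring with weight $3/4$ on the diagonal and $1/8$ on each edge, and set
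\begin{equation}\label{eq:network}
\bW=(1-1/\chi)\bW_0+\bJ/\chi.
\end{equation}

\begin{lemma}\label{le:network}
The matrix in Eq.~\eqref{eq:network} satisfies Assumption \ref{as:network}.
It has a phase family $(u_j,\omega_j)_{j=1}^n$ with $\omega_j\ge1/4$ such that every real polynomial $Q$ of degree at most $k$ satisfies
\[
|Q(1)|\le\sqrt2\,Z^{0.1}\Big(\sum_jQ(\omega_j)^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
The first claim follows from $\bW-\bJ=(1-1/\chi)(\bW_0-\bJ)$.
Take $u_j(i)=\exp(2\pi\sqrt{-1}(2j-1)i/N)$ and $\iota(i)=i+N/2$ modulo $N$.
The eigenvalues are $\omega_j=(1-1/\chi)(3+\xi_j)/4$.
The affine map $\omega\mapsto4\omega/(1-1/\chi)-3$ sends $\omega_j$ to $\xi_j$, and it sends $1$ to $x=1+4/(\chi-1)$.
We have $1\le x\le1+8/\chi\le\cosh(4/\sqrt\chi)$.
Hence $\max_{j\le k}\mathsf T_j(x)\le e^{4k/\sqrt\chi}\le Z^{0.1}$, and Lemma \ref{le:nodes} applies.
\end{proof}

\subsection{A Chain Hidden in a Ball}
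Define
\[
\gamma=16/\sqrt\kappa\le1/2,\qquad\alpha=\eps^{0.9},\qquad\rho=\kappa\alpha,\qquad y_l^\star=\alpha(1-\gamma)^{l-1}.
\]
Let $m$ be the largest integer with $y_m^\star\ge2\eps$, and let $y^\star=(y_1^\star,\dots,y_m^\star)$.
Using $\zeta\ge1$, we have
\begin{equation}\label{eq:scales}
m-1=\Theta(\sqrt\kappa\log(1/\eps)),\qquad m\lesssim1,\qquad\frac\rho\zeta\lesssim Z^{-0.9},\qquad\frac\rho{\gamma\eps}\lesssim Z^{0.1}.
\end{equation}
Moreover, $\|y^\star\|\le\alpha/\gamma<\rho/2\le1$.

For $0\le l\le m$, put $c_l=4\sum_{j=l+1}^my_j^\star$.
For $1\le l<m$, define $\phi_l$ by $\phi_l(0)=0$ and
\[
\phi_l'(x)=c_l\min\Big\{1,\Big(\frac{2x}{\gamma y_l^\star}-1\Big)_+\Big\}.
\]
The chain is
\[
\Phi(y)=-c_0y_1+\sum_{l=1}^{m-1}\phi_l(y_l-y_{l+1}).
\]
Let $\psi:[0,\infty)\to[0,1]$ be continuously differentiable and piecewise quadratic, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, with $|\psi'|\le4$ and $|\psi''|\le16$.
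Given a phase family, the model space is $\mathbb R^m\times\mathbb C^{\mathcal A}$, viewed as a real Euclidean space with points $x=(y,z)$. Set
\[
B(x)=\psi(\|x\|/\rho)\,\Phi(y).
\]

\begin{lemma}\label{le:bump}
The function $B$ has the following properties.
\begin{enumerate}
\item[(a)] $-I\preceq\nabla^2B\preceq(\kappa/8+1)I$ and $\|\nabla B\|\le\rho$. If $\|x\|\ge\rho$, then $\nabla B(x)=0$.
\item[(b)] $\nabla_zB(x)=\vartheta(x)z$ for a real number $\vartheta(x)$ with $|\vartheta(x)|\le1/8$.
\item[(c)] $\nabla B(y^\star,0)=(-4y^\star,0)$.
\item[(d)] If $1\le l<m$, $y_{l+1}=\dots=y_m=0$ and $y_l\le\gamma\eps$, then $\partial_{y_j}B(x)=0$ for all $j>l$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $c_l\le4y_{l+1}^\star/\gamma$, we have $0\le\phi_l''\le8/\gamma^2=\kappa/32$.
Hence $0\preceq\nabla^2\Phi\preceq(\kappa/8)I$.
Also $\|\nabla\Phi\|\le2\sum_lc_l\le8\alpha/\gamma^2=\rho/32$, so $|\Phi(y)|\le\rho\|y\|/32$.

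The cutoff $x\mapsto\psi(\|x\|/\rho)$ has gradient norm at most $4/\rho$ and Hessian norm at most $16/\rho^2$.
The product rule gives $\|\nabla^2B-\psi\nabla^2\Phi\|\le(8+16)/32$ and $\|\nabla B\|\le5\rho/32$, which proves (a).
Claim (b) holds with $\vartheta=\Phi(y)\psi'(\|x\|/\rho)/(\rho\|x\|)$ and $\vartheta(0)=0$.

The cutoff equals $1$ near $(y^\star,0)$, and $\partial_l\Phi(y^\star)=c_l-c_{l-1}=-4y_l^\star$. This proves (c).
In (d), the links $\phi_l,\dots,\phi_{m-1}$ have zero derivative, because $\gamma y_j^\star/2\ge\gamma\eps$ for all $j\le m$.
The derivative of the cutoff in $y_j$ is proportional to $y_j$, so it vanishes for $j>l$ as well.
\end{proof}

\subsection{Local Losses}
Let $A$ be a differentiable function on the model space such that
\begin{equation}\label{eq:base}
\nabla_yA(y^\star,0)=4y^\star,\qquad\partial_{y_l}A(x)=0\ \text{ whenever }y_l=0.
\end{equation}
We choose $A$ separately for each class in Sec.~\ref{sec:lower}. Define
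\begin{equation}\label{eq:losses}
g=A+B,\qquad O_i(y,z)=\big(y,(u_a(i)z_a)_{a\in\mathcal A}\big),\qquad f_i=g\circ O_i^{-1}.
\end{equation}
Each $O_i$ is an orthogonal map.

\begin{lemma}\label{le:progress}
Suppose that the average $F$ of the losses in Eq.~\eqref{eq:losses} is strongly convex.
\begin{enumerate}
\item[(a)] $w^\star=(y^\star,0)$ and $\|\nabla f_i(w^\star)\|=\|\nabla_zA(w^\star)\|$.
\item[(b)] The iterates of a linear gossip algorithm are $w_i^{(t)}=O_ix^{(t)}$, where $x^{(t)}=(y^{(t)},z^{(t)})$ satisfies
\[
y^{(t)}=-\sum_{s<t}Q_{t,s}(1)\nabla_yg(x^{(s)}),\qquad z_a^{(t)}=-\sum_{s<t}Q_{t,s}(\omega_a)\nabla_{z_a}g(x^{(s)}).
\]
\item[(c)] If the algorithm succeeds, there are times $0=t_1<\dots<t_m<T$ such that $\|x^{(t_l)}\|<\rho$ and $\partial_{y_l}g(x^{(s)})=0$ for $s<t_l$. Moreover, $y_l^{(t_{l+1})}>\gamma\eps$ for all $l<m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every $O_i$ fixes $(y^\star,0)$, and $\nabla_yg$ vanishes there by Lemma \ref{le:bump}(c).
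The $z$-components of the local gradients sum to zero because $\sum_iu_a(i)=0$.

(b) We have $\nabla f_i(O_ix)=O_i\nabla g(x)$.
The matrix $Q(\bW)$ maps the array $(O_i(y,z))_i$ to the array of the same form in which $y$ is multiplied by $Q(1)$ and $z_a$ by $Q(\omega_a)$.
The claim follows by induction on $t$.

(c) Let $t_l$ be the first time $t$ at which $\partial_{y_j}g(x^{(t)})\ne0$ for some $j\ge l$.
Success implies $y_m^{(T)}\ge y_m^\star-\eps>0$, so these times exist and are smaller than $T$.
Since $x^{(0)}=0$ and $\partial_{y_1}g(0)=-c_0$, we have $t_1=0$.

By (b), $y_j^{(t)}=0$ whenever $j\ge l$ and $t\le t_l$.
At time $t_{l+1}$, the nonzero derivative of index larger than $l$ must therefore come from $B$, by Eq.~\eqref{eq:base}.
Lemma \ref{le:bump}(a) and (d) then give $\|x^{(t_{l+1})}\|<\rho$ and $y_l^{(t_{l+1})}>\gamma\eps$.
The last inequality also implies $t_{l+1}>t_l$.
\end{proof}

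\section{Analysis of the Lower Bounds}\label{sec:lower}
By Lemma \ref{le:progress}, it remains to show that many rounds separate $t_l$ from $t_{l+1}$.

\subsection{Memoryless Algorithms}
We use the network in Eq.~\eqref{eq:network}.
Let $T_0=\lfloor Z^{0.1}\rfloor$, and let $h_1,\dots,h_{T_0+1}$ be the Chebyshev nodes of $[8,10]$.
Take $\mathcal A=\{1,\dots,n\}\times\{1,\dots,T_0+1\}$, where the index $(j,p)$ carries the pair $(u_j,\omega_j)$. Set
\begin{equation}\label{eq:A1}
A(x)=2\|y\|^2+\sum_{j,p}\frac{h_p}2|z_{j,p}+\beta|^2,\qquad\beta=\frac\zeta{10\sqrt{n(T_0+1)}}.
\end{equation}
This function satisfies Eq.~\eqref{eq:base}, $2I\preceq\nabla^2A\preceq10I$, and $\|\nabla_zA(y^\star,0)\|\le\zeta$.
By Lemmas \ref{le:bump}(a) and \ref{le:progress}(a), the losses satisfy Assumptions \ref{as:loss} and \ref{as:local}.
Since $n\lesssim1$, Eq.~\eqref{eq:scales} gives
\[
\delta\coloneqq4Z^{0.1}T_0^2\rho/\beta\lesssim Z^{0.1+0.25-0.9}=Z^{-0.55}.
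\]
Call a time $t$ \emph{near} if $\|x^{(t)}\|<\rho$.

\begin{lemma}\label{le:return}
Consider a memoryless algorithm with $T\le T_0$.
If $t'<t''$ are consecutive near times and $r_{t''}-r_{t'}\le k$, then $|\eta_t|\le8\sqrt\delta$ for $t'\le t<t''$.
\end{lemma}
\begin{proof}
Write $\vartheta_t=\vartheta(x^{(t)})$. By Lemmas \ref{le:bump}(b) and \ref{le:progress}(b),
\begin{equation}\label{eq:z}
z_{j,p}^{(t+1)}=q_t(\omega_j)\Big[(1-\eta_th_p-\eta_t\vartheta_t)z_{j,p}^{(t)}-\eta_t\beta h_p\Big].
\end{equation}
We have $\vartheta_t=0$ for $t'<t<t''$, because these times are not near. Define
\begin{gather*}
P(h)=\prod_{t'\le t<t''}(1-\eta_th),\qquad S(h)=\eta_{t'}\prod_{t'<t<t''}(1-\eta_th),\\
H(\omega,h)=-\beta h\sum_{t'\le t<t''}\eta_t\prod_{t\le s<t''}q_s(\omega)\prod_{t<s<t''}(1-\eta_sh).
\end{gather*}
Unrolling Eq.~\eqref{eq:z} gives
\[
z_{j,p}^{(t'')}=\Big(\prod_{t'\le t<t''}q_t(\omega_j)\Big)\big(P(h_p)-\vartheta_{t'}S(h_p)\big)z_{j,p}^{(t')}+H(\omega_j,h_p).
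\]
Both $z^{(t')}$ and $z^{(t'')}$ have norm at most $\rho$.
Using $|q_t(\omega_j)|\le1$, $|\vartheta_{t'}|\le1$ and Lemma \ref{le:roots}(a), we obtain
\[
\Big(\sum_{j,p}H(\omega_j,h_p)^2\Big)^{1/2}\le\rho+\rho(1+T_0^2)\|P\|_\infty\le2T_0^2\rho(1+\|P\|_\infty).
\]
The polynomial $H$ has degree at most $k$ in $\omega$ and at most $T_0$ in $h$.
Apply Lemma \ref{le:network} in $\omega$ for each $h_p$, and then Lemma \ref{le:nodes} in $h$. This yields
\[
\|H(1,\cdot)\|_\infty\le4Z^{0.1}T_0^2\rho(1+\|P\|_\infty).
\]
On the other hand, $q_s(1)=1$, so the sum defining $H(1,h)$ telescopes to $\beta(P(h)-1)$.
Hence $\|P-1\|_\infty\le\delta(1+\|P\|_\infty)$, and Lemma \ref{le:roots}(b) gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:memoryless}]
Take the times of Lemma \ref{le:progress}(c), and suppose that $r_{t_{l+1}}-r_{t_l}\le k$ for some $l<m$.
Both $t_l$ and $t_{l+1}$ are near.
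Splitting the interval between them at its near times and applying Lemma \ref{le:return}, we obtain
\[
\Sigma\coloneqq\sum_{t_l\le t<t_{l+1}}|\eta_t|\le8T_0\sqrt\delta\lesssim Z^{-0.175}.
\]
We have $y_l^{(t_l)}=0$ and $|y_l^{(t+1)}|\le(1+4|\eta_t|)|y_l^{(t)}|+\rho|\eta_t|$. Therefore
\[
\frac{|y_l^{(t_{l+1})}|}{\gamma\eps}\le\frac\rho{\gamma\eps}\,\Sigma e^{4\Sigma}\lesssim Z^{-0.075}.
\]
This contradicts $y_l^{(t_{l+1})}>\gamma\eps$.
Hence $R\ge(m-1)(k+1)\ge c\sqrt{\kappa\chi}\,\ell$.

For Eq.~\eqref{eq:dgd}, which is a linear gossip algorithm with $r_t=t$, replace $h_p$ by $\omega_jh_p$ in Eq.~\eqref{eq:A1}.
Since $1/4\le\omega_j<1$, the properties listed after Eq.~\eqref{eq:A1} still hold.
The recursion for $y$ is unchanged.
The recursion for $z_{j,p}$ is Eq.~\eqref{eq:z} with $q_t(\omega)=\omega$ and with $\vartheta_t/\omega_j$ in place of $\vartheta_t$.
As $|\vartheta_t/\omega_j|\le1$, all estimates above remain valid.
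\end{proof}

\subsection{Positive Algorithms}
Take a phase family with $n$ elements, where $n\lesssim1$. Define
\[
\sigma=\sigma(z)=\frac1{\sqrt{mn}}\sum_a\re z_a,\qquad\beta=\frac\zeta{2\sqrt n},
\]
so that $|\sigma|\le\|z\|/\sqrt m$. Set
\begin{align}\label{eq:A2}
A(x)={}&\sum_{l=1}^m\Big[(2\rho+\sigma+y_l)_+^2+(2\rho+\sigma-y_l)_+^2\Big]\nonumber\\
&+\sum_a\Big[2(2\rho+\re z_a)_+^2+2(\im z_a)^2+\beta\re z_a\Big].
\end{align}

\begin{lemma}\label{le:valid}
With Eq.~\eqref{eq:A2}, Eq.~\eqref{eq:base} and Assumption \ref{as:loss} hold.
Moreover, $\partial g/\partial\re z_a\ge\beta/2$ everywhere, for every $a$.
\end{lemma}
\begin{proof}
The function $A$ is convex and $8$-smooth.
On the ball $\|x\|\le\rho$, all arguments of the positive parts are nonnegative, so $\nabla^2A\succeq4I$ and $\nabla_yA=4y$ there.
Since $A$ is also even in each $y_l$, Eq.~\eqref{eq:base} holds.
Outside this ball $B=0$.
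Thus $g$, and with it each $f_i$, is convex and $\kappa$-smooth by Lemma \ref{le:bump}(a).

The function $v\mapsto(2\rho+v)_+^2+(2\rho-v)_+^2$ is $2$-strongly convex.
The sum $A(y,z)+A(y,-z)$ contains it once for each $v=y_l+\sigma$, once for each $v=y_l-\sigma$, and twice for each $v=\re z_a$.
It also contains the terms $4(\im z_a)^2$, so it is $4$-strongly convex.
Consequently, $(f_i+f_{\iota(i)})/2$ has Hessian at least $2I-I$.
Averaging over $i$ shows that $F$ is $1$-strongly convex.

By Eq.~\eqref{eq:scales},
\[
\|\nabla_zA(y^\star,0)\|=8\rho\sqrt m+8\rho\sqrt n+\beta\sqrt n\le\zeta,
\]
so Lemma \ref{le:progress}(a) gives the remaining parts of Assumption \ref{as:loss}.
Finally, every term of $A$ is nondecreasing in $\re z_a$.
Hence $\partial g/\partial\re z_a\ge\beta-\rho\ge\beta/2$.
\end{proof}

\begin{lemma}\label{le:positive}
Let $k\ge0$ be an integer, and consider a successful positive algorithm on these losses.
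Suppose that
\begin{equation}\label{eq:norming}
Q_{t,s}(1)\le2Z^{0.1}\sum_aQ_{t,s}(\omega_a)\qquad\text{whenever }r_t-r_s\le k.
\end{equation}
Then $R\ge(m-1)(k+1)$.
\end{lemma}
\begin{proof}
Write $\sigma_t=\sigma(z^{(t)})$.
Positivity and Lemmas \ref{le:progress}(b) and \ref{le:valid} imply
\begin{equation}\label{eq:sigma}
-\sigma_t\ge\frac\beta{2\sqrt{mn}}\sum_{s<t}\sum_aQ_{t,s}(\omega_a)\ge0.
\end{equation}
Put $\delta'=20Z^{0.1}\rho\sqrt{mn}/\beta\lesssim Z^{-0.8}$.
Suppose that $r_{t_{l+1}}-r_{t_l}\le k$ for some $l<m$.
We show by induction on $t\in[t_l,t_{l+1}]$ that
\begin{equation}\label{eq:induction}
|y_l^{(t)}|\le\delta'|\sigma_t|\qquad\text{and}\qquad|\partial_{y_l}g(x^{(t)})|\le5\rho.
\end{equation}
Only the gradients from times $s\ge t_l$ contribute to $y_l^{(t)}$.
The induction hypothesis and Eqs.~\eqref{eq:norming} and \eqref{eq:sigma} give
\[
|y_l^{(t)}|\le5\rho\sum_{t_l\le s<t}Q_{t,s}(1)\le10\rho Z^{0.1}\sum_{s<t}\sum_aQ_{t,s}(\omega_a)\le\delta'|\sigma_t|.
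\]
Since $\sigma_t\le0$ and $\delta'\le1$, both numbers $(2\rho+\sigma_t\pm y_l^{(t)})_+$ lie in $[0,2\rho]$.
Hence $|\partial_{y_l}A(x^{(t)})|\le4\rho$, and adding $\|\nabla B\|\le\rho$ proves Eq.~\eqref{eq:induction}.

At $t=t_{l+1}$ we have $|\sigma_t|\le\rho$.
Thus $|y_l^{(t_{l+1})}|/(\gamma\eps)\le\delta'\rho/(\gamma\eps)\lesssim Z^{-0.7}$, which contradicts Lemma \ref{le:progress}(c).
Each of the $m-1$ intervals therefore contains at least $k+1$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:positive}]
Use the network and the phase family of Lemma \ref{le:network}.
For a polynomial $Q$ that is nonnegative on $[0,1]$, we have $(\sum_jQ(\omega_j)^2)^{1/2}\le\sum_jQ(\omega_j)$.
Hence Eq.~\eqref{eq:norming} holds with $k=\lfloor\sqrt\chi\log Z/40\rfloor$.
Lemmas \ref{le:valid} and \ref{le:positive} and Eq.~\eqref{eq:scales} give the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:ring}]
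Use the one-element phase family $(u,\omega)$ and $k=\lfloor\log Z/(10\log(1/\omega))\rfloor$.
A polynomial of degree at most $k$ with nonnegative coefficients satisfies $Q(1)\le\omega^{-k}Q(\omega)\le Z^{0.1}Q(\omega)$.
Lemmas \ref{le:valid} and \ref{le:positive} give the first claim.

Now let $u$ be real.
Each $O_i$ is then diagonal, so the sparsified iterates still have the form $O_ix^{(t)}$, and $\im z^{(t)}=0$ throughout.
The coordinates $y$ agree across the nodes and are unaffected by the masks.
Thus the run coincides with that of a plain positive algorithm whose rounds are those in which the coordinate $\re z$ was selected.
Success requires at least $R_0$ such rounds.
Their expected number is $\tau R$, so the probability of success is at most $\tau R/R_0$.
\end{proof}

\section{Analysis of the Upper Bounds}\label{sec:upper}
Put $\omega_0=1-1/\chi$, and let $\delta\in(0,1/2]$. Consider
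\begin{equation}\label{eq:filters}
p(\omega)=\omega^j\qquad\text{or}\qquad p(\omega)=\Big(\frac{\mathsf T_j(\omega/\omega_0)}{\mathsf T_j(1/\omega_0)}\Big)^2.
\end{equation}
Both polynomials satisfy $p(1)=1$ and $0\le p\le1$ on $[0,1]$.
Under Assumption \ref{as:network}, they achieve $\|p(\bW)-\bJ\|\le\delta$ with degree $O(\chi\log(1/\delta))$ and $O(\sqrt\chi\log(1/\delta))$, respectively.

\begin{proof}[Proof of Theorem \ref{th:upper}]
Let $\bar w_t$ be the average of the local models, let $D_t=(\frac1N\sum_i\|w_i^{(t)}-\bar w_t\|^2)^{1/2}$, and put $D=\eps/(8\kappa)$.
The average of the local gradients differs from $\nabla F(\bar w_t)$ by at most $\kappa D_t$.

(a) Let $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
Step 4 of Algorithm 1 unrolls to $v_t=-\sum_{s<t}a_{t-s}g_s$, where $a_j=(1+\theta+\dots+\theta^j)/\kappa\in[0,1]$.
Take $Q_{t,s}=a_{t-s}p$ and $r_t=t\deg p$, with
\[
T=\Big\lceil2\sqrt\kappa\log\frac{2\sqrt{2\kappa}}\eps\Big\rceil,\qquad\delta=\frac D{T(\zeta+2\kappa^{3/2})}.
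\]
This algorithm is positive, and it is plain positive for the first choice in Eq.~\eqref{eq:filters}.

Let $t\le T$, and assume that $D_s\le D$ for all $s<t$.
Lemma \ref{le:agd}, applied to the averages, gives for all $s\le t$
\[
\|\bar w_s-w^\star\|\le\sqrt{2\kappa}\,e^{-s/(2\sqrt\kappa)}+3\kappa D.
\]
At each time $s<t$, the root mean square of the local gradients is therefore at most $\zeta+2\kappa^{3/2}$.
It follows that $D_t\le\delta T(\zeta+2\kappa^{3/2})=D$, which completes the induction.
The final error is at most $\eps/2+3\kappa D+D\le\eps$.
Since $T=O(\sqrt\kappa\log(1/\eps))$ and $\log(1/\delta)=O(\log Z)$, the bounds on $R$ follow.

(b) Take $\eta_t=1/\kappa$, and let $q_t$ be the second polynomial in Eq.~\eqref{eq:filters} with $\delta=D/(\zeta+3)$.
Writing $e_t=\|\bar w_t-w^\star\|$, we have
\[
e_{t+1}\le(1-1/\kappa)e_t+D_t,\qquad D_{t+1}\le\delta(2D_t+e_t+\zeta/\kappa).
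\]
By induction, $D_t\le D$ and $e_t\le(1-1/\kappa)^t+\eps/8$.
Hence $T=\lceil\kappa\log(2/\eps)\rceil$ steps suffice.

(c) In Eq.~\eqref{eq:dgd}, follow each step of size $1/\kappa$ by $\lceil\chi\log(1/\delta)\rceil$ steps of size $0$, with $\delta$ as in (b).
The two inequalities in (b) hold from one such block to the next.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:dgd}]
Theorem \ref{th:upper}(c) gives $E(R)\le\exp(-\Omega(\sqrt R))$, because appending steps of size $0$ does not increase the error.
For the converse, take $\eps=\exp(-K\sqrt R)$ with $cK^2>1$.
For large $R$, Assumption \ref{as:regime} holds, $R\le Z^{0.1}$, and $R<c\sqrt{\kappa\chi}\,\ell$.
By Theorem \ref{th:memoryless}, no step-size sequence succeeds on the hard instance, so $E(R)\ge\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:mod}]
In Lemma \ref{le:agd}, the choice $e_t=\lambda^t/(4\sqrt\kappa)$ gives $b_t=\lambda^t$.
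Assume inductively that, for every $s<t$, all nodes obtained the same $g_s$ and $\|g_s-\nabla F(v_s)\|\le\kappa e_s$.
Then they share $(x_t,v_t)$, and $\|v_t-w^\star\|\le\sqrt{2\kappa}\lambda^t$.
Each coordinate of $\sum_in_i$ has absolute value at most
\[
N\Big(\frac{\|\nabla F(v_t)\|}{\Delta_t}+\frac12\Big)\le N\Big(\sqrt{2d}\,\kappa^{3/2}+\frac12\Big)<\frac M2.
\]
After Step 2, every node knows each coordinate of the average residue with error at most $\sqrt NM\|p(\bW)-\bJ\|\le1/(3N)$.
The rounding in Step 3 therefore recovers the exact sum of the residues, and the reduction modulo $M$ recovers $\sum_in_i$.
All nodes obtain the same $g_t$, and
\[
\|g_t-\nabla F(v_t)\|\le\Delta_t\sqrt d/2=\lambda^t/2\le\kappa e_t.
\]
This completes the induction, so $O(\sqrt\kappa\log(1/\eps))$ iterations suffice.
With the second polynomial in Eq.~\eqref{eq:filters}, each iteration takes $O(\sqrt\chi\log(Nd\kappa))$ rounds.
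\end{proof}

\end{document}
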